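# Sign-Free Characterization for Global Identifiability of Planar Feedforward Separable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable network, the unknown transfer functions lead from a known excited subgraph to a known measured subgraph. Legat and Hendrickx characterized the generic identifiability of these networks by signed counts of collections of paths. We ask whether planarity removes the signs.

We answer this for separable networks that can be drawn without crossings, with all edges running from left to right, the excitations entering on the left and the measurements leaving on the right. Read the unknown edges from top to bottom. The network is generically globally identifiable if and only if they can be ranked so that every decreasing subsequence is reached from the excitations by vertex-disjoint paths, and every increasing subsequence reaches the measurements by vertex-disjoint paths. This holds for any number of excitations and measurements, and a given ranking can be checked in polynomial time. The class is rich enough to encode the positivity of every Littlewood–Richardson coefficient. The proof also gives a necessary condition for networks of any topology.

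## I. INTRODUCTION

This paper studies when the unknown transfer functions of a linear dynamical network can be recovered from its input-output behavior, if only some nodes are excited and only some are measured.

### A. Problem Statement

The node signals $z$, excitations $s$ and measurements $y$ satisfy

$$z=Gz+Bs,\qquad y=Cz. \tag{1}$$

The entry $G_{ij}$ is the transfer function on the edge from $j$ to $i$. The matrices $B$ and $C$ select a set $\mathcal B$ of $n_B$ excited nodes and a set $\mathcal C$ of $n_C$ measured nodes. The graph is known, and so are all transfer functions except those on $m$ *unknown edges*. We wish to recover the latter from $CTB$, where $T=(I-G)^{-1}$.

Following [1], a network is *separable* if its nodes split into an excited subgraph containing $\mathcal B$ and a measured subgraph containing $\mathcal C$, such that:

- the edges inside the two subgraphs are known, with matrices $G_B$ and $G_C$;
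- every other edge is unknown and goes from the excited subgraph to the measured one.

For $m=n_Bn_C$, Legat and Hendrickx [1] consider *bijective collections of paths*. Such a collection has one path for each excitation-measurement pair, and uses each unknown edge once. It has a sign, and a monomial $\mu$ in the known transfer functions. The *repetition* $r(\mu)$ is the sum of the signs of the collections with monomial $\mu$. The network is generically identifiable exactly when some repetition is nonzero.

For a minor of a single transfer matrix, a planar left-to-right drawing removes all signs, by Lindström's lemma [2]. That argument does not apply here. The paths of a bijective collection share their endpoints, and all repetitions can cancel even in a well-connected planar network (Example 2). Our question is whether *planar separable networks nevertheless admit an exact criterion without signs*.

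### B. State of the Art

When all nodes are excited, vertex-disjoint paths characterize generic identifiability [3]. With partial excitation and measurement, a rank test characterizes local identifiability [4]. Path-based conditions that are either necessary or sufficient appear in [5], and further necessary conditions in [6]. Local identifiability does not imply global identifiability in general [7], but it does for separable networks [1].

The rank test asks whether certain tensor products of vectors are independent. The same question arises for tensor codes and bipartite rigidity, with fully generic vectors and an arbitrary pattern of products. Combinatorial answers for small rank or corank are given in [8].

Our tools come from total positivity. Planar networks parametrize positroid varieties [9], [10], and the varieties of Section III are Knutson's interval rank varieties [11]. Proposition III.1 is known in substance from these works; we prove it directly, in every characteristic. Lam showed that positroid varieties are compatible with the dual canonical basis [12]. Lemma IV.3 is a version of that fact for Kazhdan–Lusztig immanants [13]. The closest construction is the web duality of Fraser, Lam and Le [14], which pairs invariants of two special linear groups and behaves well on positroid varieties.

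Here we expand the identifiability determinant so that the constraints of *both* subgraphs act only by deleting terms. For planar feedforward networks, the surviving terms cannot cancel. This gives the exact criterion of Theorem IV.2.

### C. Framework

**Assumptions:** As in [1], we work at one frequency, so each transfer function is a complex number. The matrix $I-G$ is invertible, and noise is not used.

**Genericity:** The known and unknown transfer functions are independent parameters. A property is generic if it holds outside a proper algebraic subset of the parameter space.

The scope of the results is as follows.

- The necessary condition holds for every network.
- The exact criterion holds for planar feedforward separable networks (Definition 2), which are acyclic.
- The numbers $n_B$, $n_C$ and $m$ are arbitrary unless stated otherwise.

Throughout, $\mathbb F$ is an algebraically closed field and closures are Zariski closures. Only Corollary V.2 needs fields other than $\mathbb C$.

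## II. IDENTIFIABILITY

**Definition 1.** A network is *globally identifiable* at $G$ if $G$ is the only matrix with the same graph, the same known entries and the same $CTB$. It is *locally identifiable* at $G$ if this holds in a neighborhood of $G$.

Number the unknown edges $1,\dots,m$. Suppose that edge $e$ goes from its tail $j$ to its head $i$. Let $u_e$ be row $j$ of $TB$, written as a column, and let $v_e$ be column $i$ of $CT$. Set

$$U=[u_1\cdots u_m],\qquad V=[v_1\cdots v_m],\qquad K=[u_1\otimes v_1\ \cdots\ u_m\otimes v_m].$$

**Theorem II.1** ([4], [5], [1]). A network is generically locally identifiable if and only if $K$ has generic rank $m$. For separable networks, the same condition characterizes generic global identifiability.

In a separable network, $U$ depends only on $G_B$ and $V$ only on $G_C$. The data are then linear in the unknown transfer functions $g_e$:

$$CTB=\sum_e g_e\,v_eu_e^\top. \tag{2}$$

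For a set $S$ of unknown edges, let $b(S)$ be the largest number of vertex-disjoint paths from $\mathcal B$ to the tails of $S$. Let $c(S)$ be the largest number from the heads of $S$ to $\mathcal C$. Paths may have length zero, and disjointness includes endpoints. We call $S$ *$\mathcal B$-linked* if $b(S)=|S|$, and *$\mathcal C$-linked* if $c(S)=|S|$. A subscript $S$ on a matrix selects the columns in $S$.

**Lemma II.1** ([15], [3]). The generic ranks of $U_S$ and $V_S$ are $b(S)$ and $c(S)$.

For acyclic networks this holds over $\mathbb F$ as well. Indeed, each minor is a signed sum over systems of vertex-disjoint paths [2], and distinct systems have distinct monomials.

## III. PLANAR FEEDFORWARD NETWORKS

**Definition 2.** A separable network is *planar feedforward* if it can be drawn without crossings in a vertical strip so that:

1. every edge is a curve running strictly from left to right;
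2. an additional such curve joins the left border to each excited node, and each measured node to the right border;
3. a vertical line separates the excited subgraph from the measured subgraph.

We fix such a drawing and number the unknown edges from top to bottom along that line.

An *interval* is a set $I=[i,j]$ of consecutive indices. We will show that, up to row operations and column scalings, the only constraints on $U$ are bounds on the ranks of intervals of columns. For a function $\rho$ on the intervals of $[1,\ell]$, define

$$\mathcal Y(\rho)=\{X\in\mathbb F^{m\times\ell}:\ \operatorname{rank}X_I\le\rho(I)\text{ for every interval }I\}.$$

**Lemma III.1.** If $\rho(I)=\operatorname{rank}A_I$ for some $A\in\mathbb F^{m\times\ell}$, then $\mathcal Y(\rho)$ is irreducible.

**Proof:** Consider the families of subspaces $L_{ij}\subseteq\mathbb F^m$, for $1\le i\le j\le\ell$, with

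$$\dim L_{ij}=\rho([i,j]),\qquad L_{i,j-1}\subseteq L_{ij}\subseteq L_{i-1,j}.$$

By convention, $L_{j,j-1}=0$ and $L_{0,j}=L_{i,\ell+1}=\mathbb F^m$.

Choose the subspaces by increasing $j$, and for each $j$ by increasing $i$. When $L_{ij}$ is chosen, its two bounds are already fixed. They are nested, through $L_{i-1,j-1}$ when $1<i<j$. Hence the families form a tower of Grassmann bundles, which is irreducible.

The choices of a matrix $X$ whose column $e$ lies in $L_{ee}$ form a vector bundle over this tower. The set of matrices so obtained is therefore irreducible, and it is contained in $\mathcal Y(\rho)$.

Conversely, let $X\in\mathcal Y(\rho)$. We choose subspaces $L_{ij}$ containing the columns of $X_{[i,j]}$, by decreasing length of the interval. The space $L_{i-1,j}\cap L_{i,j+1}$ contains these columns. If $i>1$ and $j<\ell$, both terms lie in $L_{i-1,j+1}$, so the intersection has dimension at least

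$$\rho([i-1,j])+\rho([i,j+1])-\rho([i-1,j+1])\ \ge\ \rho([i,j]),$$

by submodularity of rank. If $i=1$ or $j=\ell$, monotonicity gives the same lower bound $\rho([i,j])$. Since $\operatorname{rank}X_{[i,j]}\le\rho([i,j])$, a suitable $L_{ij}$ exists inside the intersection. ∎

Let $\mathcal V$ be an irreducible closed set of matrices, and let $\rho$ give its generic interval ranks. Then $\mathcal V\subseteq\mathcal Y(\rho)$. One matrix attains all these ranks at once, so $\mathcal Y(\rho)$ is irreducible. We call $\mathcal V$ an *interval variety* if $\mathcal V=\mathcal Y(\rho)$.

**Lemma III.2.** Each of the following operations, followed by closure, turns an interval variety into an interval variety:

1. deleting a column;
2. inserting an arbitrary linear combination of a fixed set $J$ of zero, one or two columns adjacent to the place of insertion.

**Proof:** Let $\mathcal Y(\rho)$ be the original variety. The result $\mathcal V'$ is irreducible; let $\rho'$ give its generic ranks. We must show that $\mathcal Y(\rho')\subseteq\mathcal V'$.

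For a deletion, take $X\in\mathcal Y(\rho')$ and put a zero column in the deleted position. The resulting matrix lies in $\mathcal Y(\rho)$, so $X\in\mathcal V'$.

For an insertion, call the new column $*$. The matrices $X\in\mathcal Y(\rho')$ with $\operatorname{rank}X_J\ge\rho'(J)$ form a nonempty open subset, which is dense by Lemma III.1. Take such an $X$. The set $J\cup\{*\}$ is an interval of generic rank $\rho'(J)$, so column $*$ is a combination of the columns of $X_J$.

An old interval $I$ either remains an interval, or straddles $*$ and contains $J$. In the second case, $\rho'(I\cup\{*\})=\rho(I)$. Thus deleting $*$ from $X$ gives a matrix of $\mathcal Y(\rho)$, and $X\in\mathcal V'$. Taking closures completes the proof. ∎

**Proposition III.1.** Consider a planar feedforward separable network. Let $P$ range over $\mathbb F^{m\times n_B}$, let $D$ range over the diagonal $m\times m$ matrices, and let the known transfer functions range over $\mathbb F$. Then the matrices $PUD$ are dense in $\mathcal Y(b)$. Likewise, the matrices $QVD$ with $Q\in\mathbb F^{m\times n_C}$ are dense in $\mathcal Y(c)$.

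**Proof:** Give each node $i$ of the excited subgraph the vector

$$z_i=P_i+\sum_jG_{ij}z_j\in\mathbb F^m.$$

Here $P_i$ is the corresponding column of $P$ if $i$ is excited, and zero otherwise. The tail of the unknown edge $e$ receives $Pu_e$.

Label the excitation curve of $i$ by $P_i$, a known edge $j\to i$ by $G_{ij}z_j$, and the unknown edge $e$ by $D_{ee}Pu_e$. Sweep a vertical line from the left border to the separating line. The labels it meets, from top to bottom, form the columns of a matrix. We claim that the closure of the set of these matrices is always an interval variety. This is true initially, when the matrix is $P$.

Just before the line passes a node $i$, the curves entering $i$ are consecutive, since there are no crossings. Their labels $a_1,\dots,a_d$ are then replaced by multiples of $z_i=a_1+\dots+a_d$. There is one multiple for each outgoing edge, each with a new free coefficient.

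Interval varieties are invariant under column scaling. We therefore obtain the same closure if $z_i$ is an arbitrary linear combination of $a_1,\dots,a_d$. This replacement is a sequence of the operations of Lemma III.2:

- Merge two neighboring labels by inserting a combination between them and deleting both. Repeat until one remains. If $d=0$, insert a zero column instead.
- Insert the required multiples next to the resulting column, and then delete it.

This proves the claim. At the separating line the matrix is $PUD$. Its generic interval ranks are $b(I)$, by Lemma II.1 and because $b(I)\le m$. The statement for $V$ follows by reflecting the drawing and reversing all edges. ∎

## IV. COMBINATORIAL CHARACTERIZATION

**Definition 3.** A *ranking* is a permutation $w\in S_m$, which gives the unknown edge $e$ the rank $w(e)$. A set of edges $e_1<\dots<e_k$ is *decreasing* if $w(e_1)>\dots>w(e_k)$, and *increasing* if $w(e_1)<\dots<w(e_k)$. Let $\operatorname{dec}_I(w)$ and $\operatorname{inc}_I(w)$ be the largest sizes of such sets inside $I$. The ranking is *admissible* if

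$$\operatorname{dec}_I(w)\le b(I)\quad\text{and}\quad\operatorname{inc}_I(w)\le c(I)\qquad\text{for every interval }I.$$

We first turn the rank test into one determinant. With $P$ and $Q$ as above, let $R$ be the matrix whose row $i$ is the Kronecker product of row $i$ of $P$ and row $i$ of $Q$. Writing $\circ$ for the entrywise product, set

$$\Phi=\det(RK)=\det(PU\circ QV). \tag{3}$$

Taking unit vectors as the rows of $P$ and $Q$ selects any $m$ rows of $K$. Hence $K$ has rank $m$ if and only if $\Phi\ne0$ for some $P,Q$.

We expand (3) in the Kazhdan–Lusztig basis. Let $p_{x,w}$ be the value at $1$ of the Kazhdan–Lusztig polynomial of $x,w\in S_m$. It vanishes unless $x\le w$ in Bruhat order, and $p_{w,w}=1$. The elements

$$C_w=\sum_x\operatorname{sgn}(x)\operatorname{sgn}(w)\,p_{x,w}\,x$$

therefore form a basis of $\mathbb Z[S_m]$, and of $\mathbb F[S_m]$.

Let $w_0(e)=m+1-e$. For a set $J$ of indices, let $S_J$ be its permutation group and put $a_J=\sum_{x\in S_J}\operatorname{sgn}(x)x$. We use the following facts, where $\le_L$ and $\le_{LR}$ are the left and two-sided Kazhdan–Lusztig preorders.

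- **(K1)** [16, Thm. 3.1] For all $x,y$,
$$\sum_w\operatorname{sgn}(x)\operatorname{sgn}(w)\,p_{x,w}\,p_{w_0y,w_0w}=\delta_{x,y}.$$
- **(K2)** [17, proof of Lemma 2.8] If $J$ is an interval and $w$ reverses $J$ and fixes the rest, then $C_w=\pm a_J$.
- **(K3)** [17, Sec. 5], [18, Sec. 3.4] If $v'\le_{LR}v$, the Robinson–Schensted shape of $v$ dominates that of $v'$. In particular, the longest decreasing subsequence of $v'$ is at least as long as that of $v$.
- **(K4)** [19, Prop. 3.3] Let $I$ be an interval, let $v\in S_I$, and let $x\in S_m$ be increasing on $I$. Then $C_{xv}-xC_v$ is an integer combination of elements $x'C_{v'}$, where $x'<x$ is increasing on $I$ and $v'\le_Lv$ in $S_I$.

By the definition of the preorders, $v'\le_Lv$ implies $v'\le_{LR}v$, and the $C_v$ indexed by a lower set for $\le_{LR}$ span a two-sided ideal.

For an $m\times m$ matrix $X$ of indeterminates, put $X^x=\prod_eX_{x(e),e}$. The map $x\mapsto X^x$ identifies $\mathbb F[S_m]$ with the space $\mathcal M$ of polynomials that are linear in each row and each column. Let $F_w(X)$ be the image of $C_w$. Up to sign and row reversal, these are the immanants of [13].

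**Lemma IV.1.** Let $\bar Y$ be the matrix $Y$ with its rows reversed. Then

$$\det(X\circ Y)=\sum_{w\in S_m}\operatorname{sgn}(w)\,F_w(X)\,F_{w_0w}(\bar Y).$$

**Proof:** Since $\bar Y^{w_0y}=Y^y$, we have

$$F_{w_0w}(\bar Y)=\sum_y\operatorname{sgn}(y)\operatorname{sgn}(w)\,p_{w_0y,w_0w}\,Y^y.$$

By (K1), the coefficient of $X^xY^y$ on the right-hand side of the statement is $\operatorname{sgn}(y)\delta_{x,y}$. This is its coefficient in $\det(X\circ Y)$. ∎

Let $\mathfrak a(I,d)$ be the ideal generated by the minors of size $d+1$ of $X_I$. The case $I=[1,m]$ of the next lemma underlies [18, Thm. 1].

**Lemma IV.2.** For every interval $I$ and every $d\ge0$,

$$\mathfrak a(I,d)\cap\mathcal M=\operatorname{span}\{F_w:\operatorname{dec}_I(w)>d\}.$$

**Proof:** Assume $d<|I|$, since otherwise both sides are zero. View the left side $\mathcal J$ and the right side $\mathcal L$ as subspaces of $\mathbb F[S_m]$.

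The element $wa_J$ corresponds, up to sign, to the minor with rows $w(J)$ and columns $J$, multiplied by $\prod_{e\notin J}X_{w(e),e}$. Thus $\mathcal J$ is spanned by the elements $wa_J$ with $J\subseteq I$ and $|J|=d+1$.

By (K3), the $C_v$ with $v\in S_I$ and $\operatorname{dec}_I(v)>d$ span a two-sided ideal $\mathcal L_0$ of $\mathbb F[S_I]$. Every $w$ factors uniquely as $xv$, with $x$ increasing on $I$ and $v\in S_I$, and then $\operatorname{dec}_I(w)=\operatorname{dec}_I(v)$. The unitriangular relations (K4), together with (K3), give

$$\mathcal L=\sum_x x\,\mathcal L_0=\mathbb F[S_m]\,\mathcal L_0.$$

By (K2), $\mathcal L_0$ contains $a_J$ for an interval $J\subseteq I$ of size $d+1$. By conjugation, it contains $a_J$ for every subset of $I$ of that size. Hence $\mathcal J\subseteq\mathcal L$.

Conversely, suppose that $w$ is decreasing on such a subset $J$. Then $w$ is the lexicographically largest permutation in $wa_J$. Choosing one $J$ for each $w$ with $\operatorname{dec}_I(w)>d$ gives $\dim\mathcal L$ independent elements of $\mathcal J$. ∎

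We have $\operatorname{rank}(PU)_I\le b(I)$. So Lemma IV.2 gives $F_w(PU)=0$ whenever $\operatorname{dec}_I(w)>b(I)$ for some $I$. The same applies to $\bar QV$ and $c$, and $\operatorname{dec}_I(w_0w)=\operatorname{inc}_I(w)$. For every network, Lemma IV.1 therefore reduces to

$$\Phi=\sum_{w\text{ admissible}}\operatorname{sgn}(w)\,F_w(PU)\,F_{w_0w}(\bar QV). \tag{4}$$

**Theorem IV.1.** If a network of any topology is generically locally identifiable, then every numbering of its unknown edges has an admissible ranking.

**Proof:** Otherwise the sum (4) is empty for some numbering. Then $K$ never has rank $m$, which contradicts Theorem II.1. ∎

The Erdős–Szekeres inequality $|I|\le\operatorname{dec}_I(w)\operatorname{inc}_I(w)$ shows that this condition implies every dimension count $|S|\le b(S)c(S)$. Example 2 shows that it is strictly stronger.

It remains to rule out cancellation in (4). This is where planarity is used.

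**Lemma IV.3.** Consider a planar feedforward separable network. The polynomials $F_w(PU)$, for the rankings with $\operatorname{dec}_I(w)\le b(I)$ on all intervals, are linearly independent over $\mathbb F$. The same holds with $\bar QV$ and $c$ in place of $PU$ and $b$.

**Proof:** Let $F$ be a linear combination of these $F_w$ such that $F(PU)$ vanishes identically. Since $F$ is linear in each column, $F(PUD)=\det(D)F(PU)=0$. By Proposition III.1, $F$ vanishes on $\mathcal Y(b)$.

Seccia proved that, over any field, a sum of ideals of the form $\mathfrak a(I,d)$, with each $I$ an interval, is radical [20, Sec. 1, Thm. 2.1 and Cor. 2.4]. The Nullstellensatz thus gives $F\in\sum_I\mathfrak a(I,b(I))$. These ideals are homogeneous in each row and each column, so

$$F\in\sum_I\big(\mathfrak a(I,b(I))\cap\mathcal M\big).$$

By Lemma IV.2, $F$ is a combination of those $F_w$ that violate some bound. The $F_w$ form a basis of $\mathcal M$, so $F=0$. The proof for $\bar QV$ is identical. ∎

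**Theorem IV.2.** For a planar feedforward separable network, the following are equivalent:

1. the network is generically globally identifiable;
2. there is an admissible ranking;
3. there is a ranking for which every decreasing set is $\mathcal B$-linked and every increasing set is $\mathcal C$-linked.

**Proof:** Let $N$ be the number of admissible rankings. In (4), the first factors are polynomials in $(P,G_B)$, and the second factors are polynomials in the disjoint set of variables $(Q,G_C)$.

Arrange the coefficients of $\Phi$ in a matrix, with rows indexed by monomials in the first set and columns by monomials in the second. Both families of factors are linearly independent by Lemma IV.3, so

$$\text{the coefficient matrix of }\Phi\text{ has rank }N\text{ over }\mathbb F. \tag{5}$$

In particular, $\Phi$ is a nonzero polynomial exactly when $N>0$. With Theorem II.1, this proves that 1 and 2 are equivalent.

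A $\mathcal B$-linked subset of $I$ has size at most $b(I)$, and similarly for $\mathcal C$. Hence 3 implies 2.

Finally, let $w$ be admissible and let $S$ be decreasing. Then $|S\cap I|\le b(I)$ for every interval $I$. The matrix with distinct unit vectors in the columns of $S$ and zeros elsewhere therefore lies in $\mathcal Y(b)$. By Proposition III.1, $U_S$ has generic rank $|S|$, so $S$ is $\mathcal B$-linked. The same argument shows that increasing sets are $\mathcal C$-linked. ∎

A single permutation thus certifies identifiability. Checking it takes $O(m^2)$ computations of a maximum flow or a longest monotone subsequence.

**Example 1.** Let $\mathcal B=\{a,a'\}$ and $\mathcal C=\{o,o'\}$, and let a fifth node $h$ have known edges to $o$ and $o'$. From top to bottom, the unknown edges are

$$a\to o,\qquad a\to h,\qquad a'\to h,\qquad a'\to o'.$$

The ranking $(2,4,1,3)$ has no monotone triple. Its decreasing pairs of edges $\{1,3\},\{2,3\},\{2,4\}$ are $\mathcal B$-linked. Its increasing pairs $\{1,2\},\{1,4\},\{3,4\}$ are $\mathcal C$-linked. The network is therefore generically globally identifiable.

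## V. CONSEQUENCES

### A. Individual Transfer Functions

Call a set of unknown edges *rankable* if its elements can be ranked so that its decreasing subsets are $\mathcal B$-linked and its increasing subsets are $\mathcal C$-linked.

**Corollary V.1.** In a planar feedforward separable network, the generic rank of $K$ is the largest size of a rankable set. An unknown transfer function is generically determined by the data if and only if its edge belongs to every rankable set of that size.

**Proof:** Deleting unknown edges preserves the drawing, and does not change $u_e$, $v_e$, $b$ or $c$ on the remaining edges. By Theorem IV.2, the rankable sets are the generically independent sets of columns of $K$. By (2), $g_e$ is determined exactly when column $e$ is outside the span of the others. This means that it belongs to every column basis. ∎

### B. Repetitions

When $m=n_Bn_C$, the expansion in [1] reads $\det K=\sum_\mu r(\mu)\mu$. Write $\mu=\mu_B\mu_C$ according to the two subgraphs. We call the integer matrix $[r(\mu_B\mu_C)]$ the *repetition matrix*.

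**Corollary V.2.** Consider a planar feedforward separable network with $m=n_Bn_C$ and $N$ admissible rankings. Let $f$ be the number of standard Young tableaux of the $n_B\times n_C$ rectangle. Over every field, the repetition matrix has rank $N/f$.

In particular, the network is generically globally identifiable if and only if some monomial comes from an odd number of bijective collections of paths.

**Proof:** We may pass to the algebraic closure of the field. Here $\Phi=\det R\cdot\det K$, and the two factors have disjoint variables. The coefficient matrix of $\Phi$ is thus the Kronecker product of that of $\det R$ with the repetition matrix. Let $\kappa$ be the rank of the coefficient matrix of $\det R$. By (5), the repetition matrix has rank $N/\kappa$.

To find $\kappa$, replace $U$ and $V$ by matrices of indeterminates, and put $b(I)=\min(|I|,n_B)$ and $c(I)=\min(|I|,n_C)$. Then $PU$ ranges over all matrices of rank at most $n_B$, and $QV$ over all those of rank at most $n_C$. So the conclusion of Proposition III.1 holds, and with it (5).

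Now $\det K$ is a copy of $\det R$, so the rank in (5) is $\kappa^2$. The admissible rankings are the permutations with no decreasing subsequence longer than $n_B$ and no increasing one longer than $n_C$. Schensted's correspondence [21] shows that there are $f^2$ of them. Hence $\kappa=f$.

For the last statement, take characteristic $2$, where $r(\mu)$ equals the number of collections with monomial $\mu$. ∎

### C. Littlewood–Richardson Coefficients

We now show that planar feedforward networks have obstructions beyond dimension counts.

A *mixer* with $p$ inputs and $q$ outputs is a $p\times q$ grid. Its rows are directed rightward from the inputs, and its columns downward to the outputs. After a rotation by $45^\circ$, all its edges run from left to right.

The transfer from row $i$ to column $j$ depends on the row edge entering node $(i,j)$. Among the other row edges, it involves only those entering nodes $(i',j')$ with $i'\ge i$ and $j'\le j$. The Jacobian with respect to the row edges is therefore triangular and generically invertible. Thus a mixer realizes a generic $q\times p$ matrix.

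**Example 2.** Mix three excitations into five lines. Mix the first two lines into the tails of edges $1,\dots,4$, and the next two into the tails of edges $5,\dots,8$. The fifth line is the tail of edge $9$. Let the measured subgraph be the mirror image.

Every set $S$ satisfies $|S|\le b(S)c(S)$. Moreover, all rows and columns of the array

$$\begin{pmatrix}1&2&5\\6&7&3\\4&8&9\end{pmatrix}$$

are both $\mathcal B$-linked and $\mathcal C$-linked. So the edges can be assigned to excitation-measurement pairs with disjoint paths of the kind considered in [5].

However, the vectors $u_e$ of the two groups of four edges span two planes in $\mathbb C^3$, which share a nonzero vector $u$. Likewise, their vectors $v_e$ span two planes sharing a nonzero vector $v$. Then $u\otimes v$ lies in the span of each group of columns of $K$, so the network is not identifiable. By Theorem IV.2, it has no admissible ranking. The underlying dependence is known from bipartite rigidity [8, Ex. 1.4].

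**Proposition V.1.** Let $\lambda^1,\dots,\lambda^k$ be partitions inside the $n_B\times n_C$ rectangle. There is a planar feedforward separable network with $n_B$ excitations, $n_C$ measurements and $\sum_l|\lambda^l|$ unknown edges, of size polynomial in $kn_Bn_C$, with the following property. It is generically globally identifiable if and only if the product of Schubert classes $\sigma_{\lambda^1}\cdots\sigma_{\lambda^k}$ is nonzero in the cohomology of $\mathrm{Gr}(n_B,n_B+n_C)$.

**Proof:** For complete flags $E_\bullet$ of $\mathbb C^{n_B}$ and $H_\bullet$ of $\mathbb C^{n_C}$, put

$$W_\lambda=\sum_iE_i\otimes H_{\lambda_i}.$$

This space has dimension $|\lambda|$, and it is the conormal space of a Schubert cell of type $\lambda$. We use the tangent space form of Kleiman transversality [22]: the product is nonzero exactly when the sum of the $W_{\lambda^l}$ is direct for $k$ independent generic pairs of flags.

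Mix the excitations into $k$ groups of $n_B$ lines, and consider the group of a partition $\lambda$. For $i=n_B,\dots,1$, mix its current $i$ lines into $i-1+\lambda_i$ lines. The lowest $\lambda_i$ become the tails of *row $i$*, and the others continue. The rows appear in order from top to bottom. The vectors $u_e$ of row $i$ are generic in the member $E_i$ of a generic flag.

Build the measured subgraph from right to left, starting with a mixer into $k$ groups of $n_C$ lines. Mix the group of $\lambda$ into $\lambda_1$ lines. For $i=1,2,\dots$, mix the current $\lambda_i$ lines into $\lambda_i+\lambda_{i+1}$ lines. The highest $\lambda_i$ become the heads of row $i$, and the others continue. The vectors $v_e$ of row $i$ are generic in the member $H_{\lambda_i}$ of a generic flag.

Join tails to heads in order, which creates no crossing. The columns of $K$ in the group lie in $W_\lambda$. They can be specialized to the vectors $\epsilon_i\otimes\eta_j$ with $j\le\lambda_i$, where $(\epsilon_i)$ and $(\eta_j)$ are bases adapted to the flags. So they generically form a basis of $W_\lambda$. Different groups have independent flags, and Theorem II.1 concludes the proof. ∎

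For $k=3$ and $m=n_Bn_C$, the condition in Proposition V.1 is the positivity of a Littlewood–Richardson coefficient, and every such coefficient arises in this way. Any exact criterion for planar feedforward separable networks must therefore account for Horn's inequalities, which describe this positivity [22], [23].

## VI. CONCLUSION

For planar feedforward separable networks, the signed path counts of [1] can be replaced by the existence of one ranking of the unknown edges. Its decreasing subsequences are tested against the excitations, and its increasing subsequences against the measurements. The same rankings determine the generic rank of $K$ and the individually identifiable transfer functions. The interval form of the condition is necessary for every topology.

Two questions remain open here. First, we can check a ranking in polynomial time, but we give no deterministic polynomial-time method for finding one. Second, our proof of sufficiency does not cover planar networks with feedback loops. Theorem IV.2 would extend to them if Proposition III.1 does.

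## REFERENCES

[1] A. Legat and J. M. Hendrickx, "Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement," *IEEE CDC*, 2023. arXiv:2309.14892.

[2] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, 1973.

[3] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[4] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," *IEEE CDC*, 2020.

[5] A. Legat and J. M. Hendrickx, "Path-based conditions for local network identifiability – full version," arXiv:2110.00126, 2021.

[6] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," arXiv:2105.03187, 2021.

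[7] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[8] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778, 2024.

[9] A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764, 2006.

[10] A. Knutson, T. Lam, and D. E. Speyer, "Positroid varieties: juggling and geometry," *Compos. Math.*, vol. 149, 2013.

[11] A. Knutson, "Schubert calculus and shifting of interval positroid varieties," arXiv:1408.1261, 2014.

[12] T. Lam, "Cyclic Demazure modules and positroid varieties," *Electron. J. Combin.*, vol. 26, 2019.

[13] B. Rhoades and M. Skandera, "Kazhdan–Lusztig immanants and products of matrix minors," *J. Algebra*, vol. 304, 2006.

[14] C. Fraser, T. Lam, and I. Le, "From dimers to webs," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

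[15] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

[16] D. Kazhdan and G. Lusztig, "Representations of Coxeter groups and Hecke algebras," *Invent. Math.*, vol. 53, 1979.

[17] M. Geck, "Kazhdan–Lusztig cells and the Murphy basis," *Proc. London Math. Soc.*, vol. 93, 2006. arXiv:math/0504217.

[18] K. N. Raghavan, P. Samuel, and K. V. Subrahmanyam, "RSK bases and Kazhdan–Lusztig cells," *Ann. Inst. Fourier*, vol. 62, 2012. arXiv:0902.2842.

[19] M. Geck, "On the induction of Kazhdan–Lusztig cells," *Bull. London Math. Soc.*, vol. 35, 2003.

[20] L. Seccia, "Knutson ideals of generic matrices," *Proc. Amer. Math. Soc.*, vol. 150, 2022. arXiv:2101.06496.

[21] C. Schensted, "Longest increasing and decreasing subsequences," *Canad. J. Math.*, vol. 13, 1961.

[22] P. Belkale, "Geometric proofs of Horn and saturation conjectures," *J. Algebraic Geom.*, vol. 15, 2006.

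[23] A. Knutson and T. Tao, "The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture," *J. Amer. Math. Soc.*, vol. 12, 1999.
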